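# What Rejected Branches Buy: Optimal Competition with Finite-State Draft Models in Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding checks a tree of $B$ guessed continuations in one pass of a target language model. History-based methods build this tree without a draft model, by reusing what earlier passes returned, including predictions on rejected branches. However, it has been unclear how closely such reuse can approach a trained drafter, and whether rejected branches are ever essential. We answer both questions for finite-state draft models. We propose **TWINE**, a lossless drafter that starts with an empty memory and learns from pairs of exploratory branches. It reads full next-token distributions and shares sampling seeds with the verifier. For every target and every drafter-independent stream of requests, its expected number of verification rounds is within a factor $O(\log r/\log\log r)$ of that of any draft model with $r\ge B$ states, once the session is long enough. The required length and the time per round are polynomial in $r$, the vocabulary size and the number of seeds. For $r\ge B^2$, we determine the optimal ratio up to a constant at every acceptance length. Furthermore, assuming local pseudorandom generators, we construct sampled finite-state targets on which **TWINE** commits $\Omega(B/\log B)$ tokens per round, whereas every polynomial-time drafter restricted to committed text and its logits commits at most $1+2/B$. Our polynomials have very high degree, so these results establish what is possible and do not provide a practical system.

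## 1 Introduction

Autoregressive language models spend one forward pass on each token. Speculative decoding (Leviathan et al., 2023) reduces the number of passes by checking several guesses at once, often arranged as a tree (Miao et al., 2024). The guesses may come from a trained draft model or from the history of the session.

History-based drafting forms a closed loop: each tree determines which predictions of the target are observed, and those predictions determine later trees. RECAP (Anonymous, 2027) exploits this loop by storing the prediction at every verified node and estimating which stored predictions transfer to the current prefix. In its traced runs, 45.6% of accepted draft tokens were available only in records of rejected nodes. Its theory treats one round and assumes that acceptance probabilities have already been estimated to accuracy $\varepsilon$.

However, the loop itself raises two questions that a single round cannot settle. The first concerns *sufficiency*: can verification feedback replace a draft model, even when the target is arbitrary and the workload keeps changing? The second concerns *necessity*: do rejected branches merely supply more data, or can they teach something that an efficient learner cannot extract from committed text?

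To address these questions, we compare history-based drafting with all draft models that have $r$ states. Their states are hidden, and the target need not resemble any of them. The learner has no access to the target beyond one tree of $B$ nodes per round, rooted at the current prefix. We count verification rounds, with full next-token distributions and shared seeds. Our contributions are as follows:

❶ ***Competitive Guarantee for Every Target.*** For $r\ge B$ and sessions of at least polynomial length, **TWINE** runs in polynomial time and competes with any $r$-state draft model of mean acceptance length $\mu$ within a factor

$$O\!\left(\frac{\log r}{\log\left(2+(B/\mu)\log r\right)}\right).$$

❷ ***Matching Lower Bound.*** For $r\ge B^2$, the smaller of this ratio and the trivial ratio $\mu$ is optimal up to a constant. Assuming local pseudorandom generators, and for large $r$, it remains optimal for efficient drafters when the target is itself a greedy $r$-state automaton.

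❸ ***Necessity of Rejected Branches.*** Under the same assumption, there are sampled finite-state targets on which withholding rejected records lowers the acceptance length attainable in polynomial time from $\Omega(B/\log B)$ to at most $1+2/B$.

## 2 Related Work

**History-Based Drafting.** Lookahead decoding (Fu et al., 2024) spends part of each pass on exploratory branches. Token Recycling (Luo et al., 2025), Carryover Drafting (Koo et al., 2026) and RECAP reuse computation from rejected nodes and demonstrate the benefit experimentally. Sharing randomness between drafter and verifier is due in this setting to Daliri et al. (2025), and Zeng & Zanette (2026) use it to shape the tree. We adopt these mechanisms and study their limits.

**Theory of Speculative Decoding.** Yin et al. (2024), Pankratov & Alistarh (2025) and Pan (2026) analyze speed for a given draft distribution. The closest online guarantees either select from a supplied pool of drafters (Hou et al., 2025; H. Liu et al., 2025) or convert a learner's regret into a speedup under an i.i.d. assumption (Qian et al., 2026). By comparison, **TWINE** receives no drafter, assumes no stationarity, and competes with exponentially many models in polynomial time.

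**Learning Hidden States.** Automata are learnable with queries (Angluin, 1987), even without resets (Rivest & Schapire, 1993), but are conditionally hard to learn passively (Kearns & Valiant, 1994; Daniely & Vardi, 2021). Hidden Markov models show a similar contrast (Sharan et al., 2018; Mahajan et al., 2023; A. Liu & Moitra, 2025). These positive results assume a structured target and let the learner steer it. A lossless drafter cannot alter the committed text.

We borrow three ideas. Our nested subspaces and telescoping projections come from tensor-train decomposition (Oseledets, 2011) and matrix-product-state tomography (Cramer et al., 2010), particularly the agnostic analysis of Bakshi et al. (2024). Our tree rule is a budgeted form of halving (Littlestone, 1988). Our hard targets embed a local generator in an automaton, following Daniely & Vardi (2021). We add an estimator that fits inside one draft tree, a potential argument that tolerates changing contexts, and a tight conversion from hidden states to verification rounds.

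## 3 The Proposed TWINE

**Problem Formulation.** Let $V$ be the vocabulary and $Z$ a finite set of seeds. The target is an arbitrary kernel $p(a\mid h,z)$, giving the probability of token $a$ after context $h$ under seed $z$. Greedy decoding has $|Z|=1$ and point masses. Corollary 3.1 supplies seeds for any sampled language model.

A *session* draws independent uniform seeds $z_1,z_2,\ldots$ and tokens $x_i\sim p(\cdot\mid h_i,z_i)$. After position $i$, the environment either continues the request, setting $h_{i+1}=h_ix_i$, or closes it and chooses any new context $h_{i+1}$. It may use its own coins and the contexts, seeds and tokens up to position $i$. It does not observe the drafter.

In a *round* starting at position $i$, the drafter sees the next $B$ seeds and submits a prefix-closed set $\mathcal T\subseteq V^*$ of at most $B$ strings, including the empty root. The verifier returns the *record* $p(\cdot\mid h_iu,\cdot)$ of every $u\in\mathcal T$. It commits $x_i,x_{i+1},\ldots$ up to and including the first token that leaves $\mathcal T$ or closes the request. The text does not depend on the drafter, so decoding is lossless.

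Let $T_N$ count the rounds starting at positions $1,\ldots,N$. The mean number of accepted tokens per round (MAT) is $N/\mathbb E T_N$. Throughout, $4\le B\le r$, logarithms have base two, and $C$ denotes an absolute constant.

### 3.1 Framework Overview

**TWINE** separates two tasks. It first learns a polynomial-size candidate tree that rarely omits a continuation that a finite-state model would have drafted correctly. This tree is too large to verify at once, so **TWINE** then locates the true continuation in it using subtrees of $B$ nodes. The parameters are

$$\ell=\lfloor B/2\rfloor,\qquad M=r^9,\qquad K=r^{16},\qquad J=(\ell^2K^2|Z|M^2)^2 .\tag{1}$$

They are the candidate depth, the memory capacity, the beam width and the number of probes per update.

### 3.2 Historical Evidence from Twin Branches

**Subspace Memory.** A *word* of length $m$ is a pair $(z,x)\in Z^m\times V^m$. Write $\int f=\mathbb E_z\sum_x f(z,x)$, with $z$ uniform. Let $\mathcal H_m$ be the space of real functions on such words, with $\langle f,g\rangle=\int fg$. Thus $\mathcal H_m=\mathcal H_j\otimes\mathcal H_{m-j}$.

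The memory consists of subspaces

$$W_0=\mathbb R,\qquad W_j\subseteq W_{j-1}\otimes\mathcal H_1\quad(1\le j\le\ell),$$

with $W_j=\{0\}$ initially. Each vector in an orthonormal basis of $W_j$ is stored by its coordinates in $W_{j-1}\otimes\mathcal H_1$, so it can be evaluated by $j$ matrix products. The score of a word is $\kappa_j(u)=\sum_w w(u)^2$, summed over this basis.

**Candidate Beam.** Given seeds $z$, let $\mathcal C_0(z)$ contain the empty string. Let $\mathcal C_m(z)$ contain the $K$ one-token extensions of $\mathcal C_{m-1}(z)$ with highest score $\kappa_m$, or all extensions if there are fewer. Ties are broken lexicographically, and only the first $m$ seeds are used. The other extensions are *pruned at level $m$*. The target mass lost by pruning at position $i$ is described by

$$F_{i,m}(z,x)=\mathbf 1[x\text{ is pruned at level }m\text{ under }z]\prod_{t=1}^m p(x_t\mid h_ix_{<t},z_t).\tag{2}$$

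**Twin Probes.** A probe measures whether two different prefixes support the same continuation. Let $G_j$ be the orthogonal complement of $W_j$ in $W_{j-1}\otimes\mathcal H_1$. For a word $u$ of length $j$, put $g_j(u)=\sum_b b(u)\,b$, summed over an orthonormal basis of $G_j$.

A probe at position $i$ draws $(j,m)$ uniformly from $[\ell]^2$. If $j\le m$, it draws private uniform seed strings $\sigma,\sigma'\in Z^j$ and $\tau\in Z^{m-j}$. It pads $\mathcal C_{m-1}(\sigma\tau)$ to $K$ slots and picks a uniform slot, containing a string $y$. Independently, it picks $y'$ from $\mathcal C_{m-1}(\sigma'\tau)$ in the same way.

The probe submits the two chains $y$ and $y'$, which use at most $2\ell-1<B$ nodes. For $c\in V^{m-j}$, their records determine

$$Y_c=K\sum_{a:\,(ya)_{>j}=c}F_{i,m}(\sigma\tau,ya)\;g_j\big(\sigma,(ya)_{\le j}\big),\tag{3}$$

and likewise $Y'_c$ from $\sigma'$ and $y'$. At most $|V|$ vectors in each family are nonzero. The output $X$ is the operator on $\bigoplus_jG_j$ whose $j$th diagonal block is $\ell^2\sum_cY_cY_c'^{\top}$ and whose other blocks vanish. If $j>m$ or a slot is empty, the probe submits only the root and outputs $X=0$.

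**Memory Update.** After $J$ probes, average their outputs. Project each diagonal block, in Frobenius norm, onto the symmetric positive semidefinite operators of trace at most one, and call the result $\widetilde\rho_j$. For each $j$, choose a unit eigenvector of $\widetilde\rho_j$ with probability equal to its eigenvalue and append it to the basis of $W_j$. With the remaining probability, append nothing. Since the spaces only grow, they remain nested.

### 3.3 Depth-Discounted Draft-Tree Orchestration

The session is divided into consecutive *phases*. A phase starting at position $i$ uses the candidate tree $\mathcal C=\bigcup_{m=0}^{\ell}\mathcal C_m(z_iz_{i+1}\cdots)$. It ends with the first token that leaves $\mathcal C$ or closes the request.

Let $\nu(v)$ count the strings in $\mathcal C$ that have prefix $v$, including $v$ itself. Suppose the phase has committed $v$ so far. An *ordinary round* submits the root and the $B-1$ nonempty strings $u$ with $vu\in\mathcal C$ of highest priority

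$$\nu(vu)\big/\sqrt{|u|},\tag{4}$$

or all such strings if there are fewer. Priority strictly decreases along a path, so this set is prefix-closed.

### 3.4 Overall Pipeline

Positions are grouped into *blocks* of $r^2$ positions, *epochs* of $J$ blocks and *cycles* of $M$ epochs. A cycle therefore has length

$$N_0=MJr^2\le r^{115}|Z|^2 .$$

All but the last $B$ positions of each block are *eligible*, and one of them is chosen uniformly in advance as its probe position. A round starting there is a probe. Every other round is ordinary, except that nodes of depth at least $d$ are deleted when the next probe position is $d$ steps ahead. A probe round cannot leave its block, so every scheduled probe takes place.

The memory is updated after each epoch and cleared after each cycle. A phase uses the memory of the epoch in which it starts. Phase boundaries are computed from the committed text, including tokens committed by probes.

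### 3.5 Theoretical Analysis

We now compare the whole closed loop with a fixed draft model. The proofs are in Appendix A.

**Definition 3.1** *An $r$-state draft model $A$ is a partial transition map $\Delta:Q\times(Z\times V)\rightharpoonup Q$ with $|Q|\le r$. A word is drafted from $q$ if its run from $q$ is defined. For each state and each seed string of length less than $B$, at most $r$ token strings may be drafted. The model is a chain model if at most one is drafted.*

*Its cost $R_A(N)$ is the least number of intervals partitioning $\{1,\ldots,N\}$ such that each lies in one request, has at most $B$ positions, and carries a word that, without its last letter, is drafted from some state.*

This cost lets the model choose its starting state in hindsight in every round. A frozen token-recycling table with a fixed tree template is a draft model with $|V|B$ states. A dictionary of $D$ trees of $B$ nodes, with a perfect selector, has $DB$ states.

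Call position $i$ a *miss* if, for some $m\le\ell$, positions $i,\ldots,i+m-1$ lie in one request and their word is drafted from some state of $A$, but is pruned at level $m$ by the memory of $i$'s epoch.

**Lemma 3.1** *For every target, session, $r$-state draft model and $N\ge N_0$, the expected number of misses among the first $N$ positions is at most $8N/r$.*

Combining this coverage with the priority in Eq. 4 gives the main result. Define

$$\Lambda(\mu)=\frac{\log r}{\log\left(2+(B/\mu)\log r\right)}.$$

**Theorem 3.1** *Let $4\le B\le r$. **TWINE** takes time polynomial in $r$, $|V|$ and $|Z|$ per round. For every target, session, $r$-state draft model $A$ and $N\ge N_0$, writing $R=\mathbb E R_A(N)$ and $\mu=N/R$,*

$$\mathbb E T_N\le C\,\Lambda(\mu)\,R\le C\,\frac{\log r}{\log\log r}\,R .\tag{5}$$

**Remark 3.1** *The drafter knows neither $A$ nor $\mu$. The target need not have finitely many states, and no scorer accuracy is assumed.*

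The comparison extends to standard speculative sampling, which uses a different verifier.

**Corollary 3.1** *Let $\pi(\cdot\mid h)$ be any language model, and let the environment observe only the text. Let $g$ be a draft distribution determined by the state of a deterministic $r$-state automaton reading the context. Let $T^g_N$ count the rounds of speculative sampling (Leviathan et al., 2023) with $g$ and draft length $B-1$. There is a randomized seed construction, independent of $g$ and with $|Z|=\mathrm{poly}(|V|,B)$, under which **TWINE** samples exactly from $\pi$ and, for $N\ge N_0$,*

$$\mathbb E T_N\le C\,\frac{\log r}{\log\log r}\,\mathbb E T_N^g .$$

When the competitor must obtain its state from the text, the dependence on $r$ becomes additive. Call a drafter *$r$-state tracking* if a deterministic $r$-state automaton reads the context, and its state selects the starting state of an $r$-state draft model in each round. The tree consists of all strings drafted from there. Every state is required to draft at most $B$ strings in total under each seed sequence.

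**Corollary 3.2** *Suppose an $r$-state tracking drafter uses $R^\circ$ expected rounds on the first $N$ positions, which meet $N_{\rm req}$ requests in expectation. Run **TWINE** with $r^3$ in place of $r$. If $N$ is at least its cycle length, then*

$$\mathbb E T_N\le C\,\frac{R^\circ\log(B|V|)+(N/B+N_{\rm req})\log r}{\log(2+BR^\circ/N)} .$$

**Remark 3.2** *This is $O(R^\circ)$ whenever $|V|\le B^{O(1)}$, the competitor's MAT is at most $B^{1-\Omega(1)}$, and $(N/B+N_{\rm req})\log r\le R^\circ\log B$.*

## 4 Lower Bounds

### 4.1 Setup

In this section, drafters also receive the records of all proper prefixes of each prompt. The computational bounds use Goldreich's (2000) generator. We state the assumption of Daniely & Vardi (2021), strengthened from advantage $1/3$ to vanishing advantage. The proofs are in Appendix B.

**Assumption 4.1** *For every $s>1$ there are a constant $k$ and a predicate $\Gamma:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform key in $\{0,1\}^n$ and $n^s$ independent uniform $k$-tuples of distinct indices. Given the tuples, every probabilistic polynomial-time algorithm has advantage $o(1)$ in distinguishing the values of $\Gamma$ on the indexed key bits from uniform bits.*

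In the conditional statements, $r$, $B$ and $\mu$ are fixed while $n\to\infty$. *Efficient* means probabilistic time polynomial in $n$, and **TWINE** is efficient in this sense. Expectations include the random choice of target, so averaging gives a fixed hard target for each drafter.

### 4.2 Optimality of the Competitive Ratio

**Theorem 4.1** *Let $4\le B\le\sqrt r$, and let $\mu\in\{1,\ldots,B\}$.*

*(a) For every multiple $N$ of $\mu$, there are a random greedy target, a session and an $r$-state chain model $A$ with $R_A(N)=N/\mu$, such that every drafter satisfies*

$$\mathbb E T_N\ge\tfrac1{40}\min\{\mu,\Lambda(\mu)\}\,R_A(N).\tag{6}$$

*(b) Under Assumption 4.1, fix an integer $s\ge1$ and let $r$ be sufficiently large in terms of $s$. There are sessions with $N=\mu n^s$ and random greedy targets with $|V|=n+1$ for which every efficient drafter satisfies Eq. 6 for all large $n$. Here the target is an $r$-state automaton, $A$ is that same automaton, and $R_A(N)=N/\mu$.*

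Every drafter has $T_N\le N=\mu R$. Theorems 3.1 and 4.1 therefore identify the optimal ratio as $\Theta(\min\{\mu,\Lambda(\mu)\})$ in this range. For $\mu=B\ge\log r$, it is $\Theta(\log r/\log\log r)$. Part (b) shows that the loss persists when the competitor makes no use of hindsight.

### 4.3 Ablating the Rejected Branches

A *committed-only* drafter receives the seeds, the text and the full records along that text, but no record of a rejected node. It may train any model on these data.

**Theorem 4.2** *Under Assumption 4.1, for every integer $s\ge3$ there is a constant $k$ such that, for every $B\ge4$ and some $r=B^{O(k^2)}$, the following holds. There are random sampled targets with $r$ states, $|Z|=n$ and $|V|=O(B^2n)$, such that on one request of $N=n^s$ tokens:*

1. *an $r$-state chain model has cost $\lceil N/B\rceil$;*
2. ***TWINE** has MAT $\Omega\big(B/(k^2\log B)\big)$ for all large $n$;*
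3. *every efficient committed-only drafter has MAT at most $1+2/B$ for all large $n$.*

**Remark 4.1** *On these targets, **TWINE** completes a cycle in $O(n^2)$ tokens, whereas committed-only drafters still fail after $n^s$ tokens. The gain thus cannot be attributed to receiving $B$ times as many records. The construction uses sampling, and we claim no such separation for greedy decoding.*

## 5 Conclusion

We have shown that verification feedback alone suffices to compete with every $r$-state draft model on an arbitrary target, at a ratio that is optimal up to a constant when $r\ge B^2$. Under a pseudorandomness assumption, rejected branches are necessary for any efficient drafter with this guarantee. The analysis counts rounds, requires full records, and does not usefully cover neural drafters with exponentially many states. Reducing the learning time to a practical scale remains open.

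## Appendix

## A Proofs for the Theoretical Analysis

### A.1 The Probe Estimator

Fix an epoch, during which the memory is constant. Let $\Pi_j$ and $P_j$ be the orthogonal projections of $\mathcal H_j$ onto $W_j$ and $G_j$. Put $S_j(z)=\sum_x\kappa_j(z,x)$. Then $\mathbb E_zS_j(z)=\dim W_j\le M$.

A continuation is pruned at no more than one level, and $0\le F_{i,m}\le1$. Hence

$$\sum_m\|F_{i,m}\|^2\le\sum_m\int F_{i,m}\le1 .\tag{7}$$

For a word $v$ of length $m-j$, let $f_{i,j,m,v}=P_j\,[u\mapsto F_{i,m}(uv)]$. Define

$$\rho_j=\operatorname*{avg}_{i}\ \sum_{m=j}^{\ell}\int f_{i,j,m,v}\,f_{i,j,m,v}^{\top}\,dv ,$$

where $i$ ranges over the eligible positions of the epoch. By Eq. 7, $\rho_j$ is positive semidefinite with trace at most one. Write $\rho=\bigoplus_j\rho_j$ and $\widetilde\rho=\bigoplus_j\widetilde\rho_j$.

**Lemma A.1** *In every epoch, $\mathbb E\|\widetilde\rho-\rho\|_F\le1/M$.*

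*Proof.* Condition on the entire session and on the drafter's coins for earlier epochs. This fixes the memory and $\rho$. The session is independent of the drafter's coins, so the $J$ probes of this epoch remain independent.

Set $Y_c=0$ when the chosen slot is empty. We have $P_jf=\int f(u)g_j(u)\,du$, and $F_{i,m}$ vanishes outside the extensions of $\mathcal C_{m-1}$. Averaging Eq. 3 over the slot and over $\sigma$ therefore gives

$$\mathbb E[Y_c\mid i,j,m,\tau]=f_{i,j,m,(\tau,c)} .$$

Under this conditioning, $Y'$ is an independent copy of $Y$. Averaging over $\tau$, over $(j,m)$ and over the probe positions shows that the average probe output has expectation $\rho$.

To bound its variance, observe that $\sum_bb(u)^2$ does not depend on the choice of orthonormal basis and increases with the subspace. The indicators of single letters, multiplied by $\sqrt{|Z|}$, form an orthonormal basis of $\mathcal H_1$. Thus

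$$\|g_j(u)\|^2\le|Z|\,\kappa_{j-1}(u_{<j}).$$

Let $Y$ be the matrix with columns $Y_c$. Since $\sum_aF_{i,m}(\sigma\tau,ya)\le1$, the triangle inequality gives

$$\|Y\|_F^2\le K^2|Z|\,S_{j-1}(\sigma_{<j}).$$

The same holds for $Y'$ with $\sigma'$. By independence of $\sigma$ and $\sigma'$, we obtain $\mathbb E\|X\|_F^2\le\ell^4(K^2|Z|M)^2$. By Eq. 1, the average of the $J$ probes has mean squared error at most $M^{-2}$. Projection onto a closed convex set containing $\rho$ cannot increase the error. □

### A.2 The Coverage Bound

*Proof of Lemma 3.1.* Let $\phi_m(u)$ count the states from which the length-$m$ word $u$ is drafted. Definition 3.1 gives $\phi_m\le r$ and $\int\phi_m\le r^2$, so $\|\phi_m\|\le r^{3/2}$.

Let $\alpha_{j,q}(u)$ count the states whose run on the length-$j$ word $u$ ends at $q$. Then

$$\phi_m(uv)=\sum_q\alpha_{j,q}(u)\,\mathbf 1[v\text{ is drafted from }q].$$

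Let $D_j$ be the orthogonal projection onto the span of the functions $\alpha_{j,q}$. It has rank at most $r$ and satisfies $(D_j\otimes I)\phi_m=\phi_m$ for all $m\ge j$. These projections depend only on $A$.

*Misses as inner products.* The memory at position $i$ is determined by the drafter's coins and by earlier contexts. Condition on all of those coins, on $h_1,\ldots,h_i$, and on the seeds and tokens before position $i$. The probability that the next $m$ positions lie in one request and carry $(z,x)$ is at most

$$|Z|^{-m}\prod_{t=1}^m p(x_t\mid h_ix_{<t},z_t).$$

Since $\phi_m$ is nonnegative, and at least one on drafted words, the conditional probability of a miss is at most $\sum_m\langle\phi_m,F_{i,m}\rangle$.

*The component inside the memory.* A pruned word has score at most that of each of the $K$ retained words, so its score is at most $S_m(z)/K$. Apply Cauchy–Schwarz to each basis vector $w$ of $W_m$, and use Eq. 7 and $\sum_xF_{i,m}(z,x)\le1$. This gives

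$$\|\Pi_mF_{i,m}\|^2=\sum_w\Big(\int wF_{i,m}\Big)^2\le\int\kappa_mF_{i,m}\le M/K .\tag{8}$$

*The component outside the memory.* Since $P_j=\Pi_{j-1}\otimes I-\Pi_j$, telescoping gives $I=\Pi_m+\sum_{j\le m}P_j\otimes I$ on $\mathcal H_m$. Consequently,

$$\langle\phi_m,F_{i,m}\rangle\le r^{3/2}\Big(\sqrt{M/K}+\sum_{j\le m}\|(D_jP_j\otimes I)F_{i,m}\|\Big).$$

Put $\gamma_i=\sum_{1\le j\le m\le\ell}\|(D_jP_j\otimes I)F_{i,m}\|^2$. There are at most $\ell^2$ pairs $(j,m)$, so

$$\Pr[i\text{ is a miss}]\le r^{3/2}\ell\left(\sqrt{M/K}+\sqrt{\mathbb E\gamma_i}\right).\tag{9}$$

The average of $\gamma_i$ over the eligible positions of an epoch equals $\sum_j\operatorname{tr}(D_j\rho_j)$.

*The potential.* Let $\Psi=\sum_{j=1}^\ell\operatorname{tr}(D_j\Pi_j)$. It starts each cycle at zero and never exceeds $r\ell$. Appending a unit vector $w\in G_j$ increases it by $\langle w,D_jw\rangle$. Given $\widetilde\rho$, the expected increase at an update is therefore $\sum_j\operatorname{tr}(D_j\widetilde\rho_j)$.

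We have $\|\bigoplus_jD_j\|_F\le\sqrt{r\ell}$. Summing over the $M$ epochs of a cycle and applying Lemma A.1 yields

$$\sum_{\text{epochs}}\mathbb E\sum_j\operatorname{tr}(D_j\rho_j)\le r\ell+\sqrt{r\ell}\le2r^2 .\tag{10}$$

No relation between the contexts of different epochs is needed here. By Eqs. 9–10 and concavity of the square root, the average miss probability over the eligible positions of a cycle is at most

$$r^{5/2}\left(\sqrt{M/K}+\sqrt{2r^2/M}\right)\le3/r .$$

The ineligible positions form a fraction $B/r^2\le1/r$. Each cycle thus has at most $4N_0/r$ expected misses. The first $N\ge N_0$ positions meet at most $2N/N_0$ cycles. □

### A.3 From Coverage to Verification Rounds

Call an ordinary round *narrowing* if it neither ends a phase nor stops immediately before a probe position.

**Lemma A.2** *If a narrowing round starts at $v$ and commits $u$, then $\nu(vu)<\nu(v)\sqrt{2|u|/B}$.*

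*Proof.* Call a nonempty string $u$ *heavy* if it violates this inequality. For a fixed length $d$, the descendant sets of the strings $vu$ are disjoint. Hence at most $\sqrt{B/(2d)}$ strings of that length are heavy, and none is heavy when $d>B/2$. The total number is at most

$$\sum_{1\le d\le B/2}\sqrt{B/(2d)}<B .$$

Heavy strings outrank all others in Eq. 4, so they all belong to the untruncated tree. A narrowing round commits a string outside that tree. □

*Proof of Theorem 3.1.* Let $H$ count the phases starting in $\{1,\ldots,N\}$, and fix a partition attaining $R_A(N)$. At most $R_A(N)$ phases contain the last position of an interval.

Every other phase lies inside an interval with its last position removed. Its word is drafted from some state, because a factor of a drafted word is drafted from the state reached at its start. Such a phase does not close a request, so it ends by leaving its candidate tree. It therefore either has $\ell+1$ tokens or starts at a miss. Since $R\ge N/B\ge N/r$, Lemma 3.1 gives

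$$\mathbb EH\le R+2N/B+8N/r\le11R .$$

Set aside the round containing position $N$, and let $U$ count the narrowing rounds before it. Every other earlier round is a probe, immediately precedes a probe, or ends a phase. Thus

$$T_N\le U+H+2\lceil N/r^2\rceil+1 .\tag{11}$$

Let the narrowing rounds have lengths $d_1,\ldots,d_U$, whose sum is at most $N$. While a phase continues, $\nu$ is nonincreasing and lies between $1$ and $1+K\ell\le r^{17}$. Concavity of the logarithm and Lemma A.2 imply

$$U\log\frac{BU}{2N}\le\sum_{t=1}^U\log\frac{B}{2d_t}\le34H\log r .$$

The left side is convex in $U$, with value zero at $U=0$. Put $y=B\,\mathbb EU/(2N)$ and $\theta=(B/\mu)\log r\ge2$. Jensen's inequality gives $y\log y\le187\theta$.

Either $y\le\sqrt{2+\theta}$ or $y\le374\theta/\log(2+\theta)$. In both cases $y=O(\theta/\log(2+\theta))$, and hence $\mathbb EU=O(\Lambda(\mu)R)$. The other terms of Eq. 11 have expectation $O(R)$. Moreover $\Lambda(\mu)\ge1/2$, because $2+r\log r\le r^2$. This proves the first inequality of Eq. 5, and the second follows from $\mu\le B$.

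Each beam level examines at most $K|V|$ strings, and each space $W_j$ or $G_j$ has dimension at most $M|Z||V|$. The time per round is therefore polynomial. □

**Remark (finite precision).** Suppose records are rational with polynomial bit length. The proof needs only that the appended vector $w_j$ is zero or a unit vector of $G_j$, and that $\bigoplus_j\mathbb E[w_jw_j^\top\mid\widetilde\rho]$ is close to $\widetilde\rho$. A further Frobenius error of $1/M$ leaves the final bound in Eq. 10 valid. We may thus round $w_j$ to a unit vector with rational coordinates and update the basis of $G_j$ by a rational Householder reflection. Bit lengths add over the updates of a cycle and remain polynomial. Values of level-$j$ basis functions are rational multiples of $|Z|^{j/2}$, so scores and probe outputs are rational.

### A.4 Comparison with Speculative Sampling

*Proof of Corollary 3.1.* For a distribution $\alpha$ on $V$ and $\xi\in(0,\infty)^V$, put $\chi_\alpha(\xi)=\arg\min_a\xi_a/\alpha_a$, with fixed tie-breaking. For independent unit exponentials $\xi_a$, this token has law $\alpha$. Theorem 3 of Daliri et al. (2025) gives

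$$\Pr[\chi_\alpha=\chi_\beta]\ge\frac{1-\mathrm{TV}(\alpha,\beta)}{1+\mathrm{TV}(\alpha,\beta)}\ge1-2\,\mathrm{TV}(\alpha,\beta).$$

The event that $a$ is the strict minimizer for both $\alpha$ and $\beta$ is an intersection of at most $2|V|$ halfspaces in $\mathbb R^V$. These events have VC dimension $\mathrm{poly}(|V|)$ (Blumer et al., 1989). Let $Z$ consist of $\mathrm{poly}(|V|,B)$ independent exponential vectors. By uniform convergence (Vapnik & Chervonenkis, 1971), with probability at least $1-1/B$ every such event has frequency in $Z$ within $1/(B|V|)$ of its probability.

Suppose this holds, and let $z$ be uniform in $Z$. Taking $\beta=\alpha$ and summing over $a$ shows that the law of $\chi_\alpha(z)$ is within $1/B$ of $\alpha$ in total variation. For general $\beta$, summing over $a$ gives

$$\Pr[\chi_\alpha(z)\ne\chi_\beta(z)]\le2\,\mathrm{TV}(\alpha,\beta)+1/B .$$

Define $p(\cdot\mid h,z)$ by computing $\chi_{\pi(\cdot\mid h)}(z)$ and correcting it through a maximal coupling of its law with $\pi(\cdot\mid h)$. For every $Z$, the resulting token has law exactly $\pi(\cdot\mid h)$. For a good $Z$, the correction changes the token with probability at most $1/B$.

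Let $A$ be the chain model that has the states and transitions of $g$ and drafts $\chi_{g(\cdot\mid q)}(z)$ in state $q$. Cut the session after its errors, after requests and at multiples of $B$. Write $D=\sum_{i\le N}\mathbb E\,\mathrm{TV}(\pi(\cdot\mid h_i),g(\cdot\mid h_i))$, and let $N_{\rm req}$ be the expected number of requests meeting the first $N$ positions. For a good $Z$,

$$\mathbb ER_A(N)\le2D+3N/B+N_{\rm req}.$$

In speculative sampling, each position is either a bonus position, which ends a round, or is rejected with conditional probability equal to its total variation distance (see Yin et al., 2024). The text has the same law under both procedures. Hence $\mathbb ET_N^g\ge\max\{D,N/B,N_{\rm req}\}$. Theorem 3.1 now gives the claim, since a bad $Z$ contributes at most $N/B$ expected rounds. □

### A.5 Tracking Drafters

*Proof of Corollary 3.2.* Let $c=\max\{1,\lfloor\log r/\log(B|V|)\rfloor\}$. We build a draft model $A'$ that simulates up to $c$ rounds of the competitor.

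Its state consists of the reading state, the drafting state and a counter in $\{0,\ldots,c-1\}$. Each letter advances the reading state. If the drafting transition is defined, $A'$ follows it. Otherwise it increments the counter and selects a new drafting state from the reading state. The transition is undefined if the counter would reach $c$.

There are at most $r^2c\le r^3$ states. Given the seeds, a completed round has at most $B|V|$ outcomes and an unfinished round has at most $B$. Each state therefore drafts at most $B\sum_{t<c}(B|V|)^t\le2Br\le r^3$ strings. Thus $A'$ is an $r^3$-state draft model.

Cutting after every $c$th round, after requests and at multiples of $B$ gives $\mathbb ER_{A'}(N)\le R^\circ/c+N_{\rm req}+N/B$. Since $(\log r)/c\le2\log(B|V|)$,

$$\mathbb ER_{A'}(N)\,\log(r^3)\le I:=6R^\circ\log(B|V|)+3(N/B+N_{\rm req})\log r .$$

The function $t\mapsto t/\log(2+Bt/N)$ is increasing. Theorem 3.1 therefore gives $\mathbb ET_N\le CI/\log(2+BI/N)$. Using $I\ge R^\circ$ in the denominator completes the proof. □

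## B Proofs for the Lower Bounds

### B.1 Replacing Generator Outputs by Random Bits

For a key $\xi\in\{0,1\}^{k\times n}$ and $e\in[n]^k$, write $\Gamma_\xi(e)=\Gamma(\xi_{1,e_1},\ldots,\xi_{k,e_k})$.

**Lemma B.1** *Under Assumption 4.1, for every integer $s\ge1$ there are $k$ and $\Gamma$ with the following property. Publish a uniform string over $[n]$ of length $O(n^s)$. Evaluate each of a constant number of independent keys on its own fixed, efficiently computable family of pairwise disjoint length-$k$ windows. Then no polynomial-time algorithm distinguishes the values from independent uniform bits with advantage more than $o(1)$.*

*Proof.* Apply the assumption with exponent $s+1$ and key length $kn$. Keep the tuples whose $t$th index lies in row $t$ of the key for every $t$. Each tuple is kept with probability at least $k^{-k}$, so enough remain with probability $1-o(1)$. The kept tuples are independent and uniform in $[n]^k$.

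Place them in the windows of one key and fill the rest of the public string uniformly. The values for the other keys can be generated by the reduction itself. Replacing the keys' outputs one key at a time changes any acceptance probability by $o(1)$ in total. □

Suppose a run of an efficient drafter can be simulated in polynomial time from the public string and these values. Then replacing the values by random bits changes $\mathbb ET_N$ by $o(N)$. To see this, let the distinguisher accept with probability $T_N/N$.

### B.2 The Competitive Ratio

*Proof of Theorem 4.1.* Let $c=\lfloor\min\{\mu,\Lambda(\mu)/8\}\rfloor$. All requests will have $\mu$ tokens. If $c=0$, a constant target suffices, because each request costs at least one round.

Otherwise, let $\lambda=\lfloor\mu/c\rfloor\ge\mu/(2c)$. Choose the integer $\beta\ge1$ with $2B/\lambda\le2^\beta<4B/\lambda$. Since $c\le(\log r)/8$, we have $2^\beta\le(B/\mu)\log r$. Therefore

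$$b:=c\beta\le(\log r)/8 .$$

Each request has hidden symbols $y_1,\ldots,y_c\in[2^\beta]$ and response

$$y_1^\lambda\,y_2^\lambda\cdots y_c^\lambda\,\bot^{\mu-c\lambda},$$

where exponents denote repetition. Prompts form a prefix-free set. After a prompt followed by a proper prefix of its response, the target outputs the next response token. After every other context, it outputs $\bot$.

*Independent hidden symbols.* Suppose the hidden symbols are uniform and independent, within and across requests. Call $y_t$ *exposed* once the node $y_1^\lambda\cdots y_{t-1}^\lambda$ has been verified. Symbols are exposed in order, and all must be exposed before the request ends.

Consider a round that starts with exactly $t<c$ symbols exposed. Every string verified so far in this request is either a proper prefix of $y_1^\lambda\cdots y_t^\lambda$ or deviates from it. Its record is thus determined by $y_1,\ldots,y_t$. Given the drafter's view, the remaining symbols are still uniform, and at most $t\lambda$ response tokens have been committed.

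For $j\ge1$, exposing $y_{t+1+j}$ requires the tree to reach $y_1^\lambda\cdots y_{t+j}^\lambda$. Different values of $(y_{t+1},\ldots,y_{t+j})$ use disjoint sets of $\lambda$ nodes for their last run. The probability of this event is therefore at most

$$(B/\lambda)\,2^{-\beta j}\le2^{-j}.$$

A round exposes at most $1+\sum_{j\ge1}2^{-j}=2$ symbols in conditional expectation. Summing over rounds, each request needs at least $c/2\ge\min\{\mu,\Lambda(\mu)\}/32$ expected rounds.

*Part (a).* Use distinct prompts and independent hidden symbols. A chain model that stores the hidden symbols and the response position has at most $2^b(\mu+1)\le r$ states. It covers each request with one interval, so $R_A(N)=N/\mu$.

*Part (b).* Take $k$ and $\Gamma$ from Lemma B.1, a uniform key $\xi$, and $V=[n]\cup\{\bot\}$. Each of the $n^s$ prompts is uniform in $[n]^{bk}$. Its hidden symbols are encoded by the $b$ values of $\Gamma_\xi$ on its consecutive disjoint length-$k$ windows.

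While reading the prompt, the target stores its position, the key bits of the current window and the outputs computed so far. It then stores the hidden symbols and the response position. Including an absorbing state that outputs $\bot$, it has at most

$$2^b(bk2^k+\mu)+1$$

states. This is at most $r$ when $r$ is large in terms of $k$. Restricting its transitions to its own greedy tokens gives the chain model $A$.

A tree rooted in one request cannot reach another prompt. The run can therefore be simulated from the prompts and their hidden symbols. With random bits in place of the generator outputs, the simulation treats each request separately, even if a prompt repeats, and the preceding bound applies. Lemma B.1 transfers that bound to the actual target with loss $o(N)$. This proves Eq. 6 for large $n$. □

### B.3 Committed-Only Drafting

*Proof of Theorem 4.2.* Take $k$ and $\Gamma$ from Lemma B.1. Set

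$$b=\lceil\log(B^2+1)\rceil,\qquad Z=[n],\qquad V=[n]\times\{0,1\}^b ,$$

and draw independent keys $\xi^{c,t}$ for $c\in\mathbb Z/k\mathbb Z$ and $t\in[b]$. The prompt is empty.

After context $h$, under seed $z$, the target outputs $(z,y)$. If $|h|<k$, then $y=0^b$. Otherwise,

$$y=\big(\Gamma_{\xi^{c,t}}(e)\big)_{t\in[b]},$$

where $c=|h|\bmod k$ and $e$ lists the first components of the last $k$ tokens.

Each token enters at most one window of each key, in a slot determined by its position. It suffices to store the corresponding $kb$ key bits for each of the last $k$ tokens, together with a counter having $2k$ values. The target is thus an automaton with $r=2k\,2^{k^2b}=B^{O(k^2)}$ states. As a chain model it drafts its whole output, which proves item 1.

For large $n$, we have $N=n^s\ge r^{115}n^2\ge N_0$. Item 2 follows from Theorem 3.1, because $\Lambda(\mu)\le\log r=O(k^2\log B)$.

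For item 3, write $x_i=(z_i,y_i)$. The record at $h_i$ is determined by $y_i$. The run of a committed-only drafter can therefore be simulated from the first $N+B$ seeds and the corresponding strings $y_i$. Each key is evaluated on disjoint windows of the seed sequence, so Lemma B.1 applies.

Replace the strings $y_i$, for $i>k$, by independent uniform strings. In a round starting at $i>k$, the strings $y_i,y_{i+1},\ldots$ are uniform given the drafter's view. The round commits more than $d\ge1$ tokens only if the next $d$ tokens form one of its at most $B$ nodes. This has probability at most $B2^{-bd}$, so the conditional expected length of the round is at most

$$1+\frac{B}{2^b-1}\le1+\frac1B .$$

Rounds starting at positions at most $k$ commit at most $k+B$ tokens in total. Summing over rounds gives $N-k-B\le(1+1/B)\,\mathbb ET_N$. For the actual target, Lemma B.1 then yields

$$\mathbb ET_N\ge\frac{N}{1+1/B}-o(N).$$

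The MAT is consequently at most $1+2/B$ for all large $n$. □
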